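# Three regimes for metric plant location with co-location and a bounded number of ties per client

Claude

*Autonomous unpublished manuscript*

## Abstract

In the plant location problem with co-location, each client is assigned to $k$ facilities and tied clients must share one. Marín and Pelegrín described the clique facets for $k=2$ and observed that they almost close the duality gap on their instances. We study the worst case for metric costs, unit demands, fixed $k\ge2$ and a fixed bound $\Delta$ on the number of ties per client. With $n$ clients, the integrality gap of the clique relaxation is constant for $\Delta<2k$ and $\Theta(\log n)$ for $\Delta>2k$. For $\Delta=2k$ it is $O(\log\log n)$ and $\Omega(\log\log n/\log\log\log n)$. Randomized polynomial-time algorithms attain the upper bounds. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the lower bounds also hold for the approximation ratio of every such algorithm. For double assignment, three, four and five ties per client therefore give three different degrees of approximability.

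*Keywords:* Discrete Location, Clique Facets, Integrality Gap, Hardness of Approximation

## 1. Introduction

Conditions on pairs of clients can change the nature of a location problem. Marín and Pelegrín [1] introduced a variant of the Simple Plant Location Problem in which each client receives two facilities and prescribed pairs, called *tied*, must have one in common. They identified all the clique facets of a set packing formulation. In their experiments, cuts from this family reduced gaps of up to about 19% to almost zero. They also proposed an extension to more assignments per client, at the expense of a number of variables exponential in the number of assignments.

That work leaves open how far the clique facets can be trusted, and whether another formulation or algorithm could do substantially better. We address both questions for metric costs and a bounded number of ties per client.

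The model is revisited in [3]. The opposite requirement, that certain clients be kept apart, was studied polyhedrally in [2], and Friggstad and Wu [4] gave constant-factor approximations for matroid versions of it. Abbasi et al. [5] approximate a problem in which clients are matched and each matched pair is served together. We know of no published approximation guarantee or hardness of approximation result for co-location.

The closest earlier result is graph-theoretic. Alon, Ding, Oporowski and Vertigan [7] showed that graphs of maximum degree $2k-1$ have edge $k$-colourings with bounded monochromatic components. Counting edges shows that this fails in $2k$-regular graphs of large girth. Our first regime can also be deduced from their theorem, and our lower bounds build on that count. Decompositions into forests of small diameter are known when spare colours are available [8]. At degree $2k$ there are no spare assignments, so a different argument is needed.

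For fixed $k\geq 2$, metric costs and unit demands, our contributions are:

1. an $O(\log\log n)$-approximation when each client has at most $2k$ ties;
2. a single construction giving both integrality gaps and, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, inapproximability, of order $\log\log n/\log\log\log n$ for $2k$ ties and $\log n$ for $2k+1$ ties;
3. shorter arguments giving matching upper bounds for every other fixed number of ties.

Section 2 states the problem and the main theorem. Section 3 compares the relaxation with two simple bounds and reduces rounding to labelling the ties. Section 4 presents the algorithms and Section 5 the hard instances. Section 6 concludes.

## 2. Problem statement and formulation

The set $I$ of $n$ clients and the set $J$ of $m\ge k$ candidate facilities are placed in a metric space with distance $d$. Several of them may occupy the same point. Opening $j$ costs $f_j\ge0$, and assigning $i$ to $j$ costs $d(i,j)$. The tie graph $G_T=(I,E_T)$ has maximum degree at most $\Delta$. Every client must be assigned to $k$ distinct open facilities, and tied clients must share at least one. The minimum total cost is denoted by $\mathrm{OPT}$.

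Let $y_j$ indicate that $j$ is open, and let $z_{iS}$ indicate that $i$ receives the $k$-set $S\subseteq J$. The *clique relaxation* is

$$\mathrm{LP}=\min\ \sum_j f_jy_j+\sum_i\sum_S z_{iS}\sum_{j\in S}d(i,j)$$

over $z\ge 0$ and $0\le y\le1$, subject to

$$\sum_S z_{iS}=1\qquad\forall i\in I,\tag{1}$$

$$\sum_{S\ni j}z_{iS}\le y_j\qquad\forall i\in I,\ j\in J,\tag{2}$$

$$\sum_{i\in C}\ \sum_{S\subseteq J_i}z_{iS}\le1.\tag{3}$$

In (3), $C$ ranges over sets of pairwise tied clients, and $(J_i)_{i\in C}$ over families of pairwise disjoint subsets of $J$. For $k=2$, these constraints include all the clique facets [1, Theorem 1].

We use two further quantities. The first is the value $U$ of the usual two-index relaxation without ties, whose constraints are $\sum_jx_{ij}=k$ and $0\le x_{ij}\le y_j\le1$. The second is the total tie length

$$L=\sum_{e\in E_T}\ell(e),\qquad \ell(ii')=d(i,i').$$

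Implied constants may depend on $k$ and $\Delta$ throughout.

**Theorem 1.** *Fix $k\ge2$ and $\Delta\ge1$, and define $\rho$ and $\sigma$ by the following table.*

| | $\Delta<2k$ | $\Delta=2k$ | $\Delta>2k$ |
|---|---|---|---|
| $\rho(n)$ | $1$ | $\log\log n$ | $\log n$ |
| $\sigma(n)$ | $1$ | $\log\log n/\log\log\log n$ | $\log n$ |

*(a) A randomized polynomial-time algorithm finds, with probability at least $1/2$, a solution of cost $O(U+\rho(n)L)$. This cost is $O(\rho(n))\cdot\mathrm{LP}$.*

*If $\Delta\ge2k$, the following also hold, even with zero opening costs.*

*(b) There are arbitrarily large instances with $U=0$, $L>0$, $\mathrm{OPT}=\Omega(\rho(n))\cdot L$ and $\mathrm{OPT}=\Omega(\sigma(n))\cdot\mathrm{LP}$.*

*(c) For some $c_0>0$, no randomized polynomial-time algorithm has approximation ratio $c_0\sigma(n)$ on all large instances, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

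## 3. Comparing the bounds

**Proposition 1.** *We have $\max\{U,L/\Delta\}\le\mathrm{LP}$, even if (3) is imposed only for $|C|=2$.*

*Proof.* Setting $x_{ij}=\sum_{S\ni j}z_{iS}$ shows that $U\le\mathrm{LP}$.

Regard $z_i$ as a distribution on $k$-sets, and let $M_i$ be the largest distance from $i$ to a member of its random set. Take a tie $ii'$ of length $\ell$ and $0\le s<\ell$. The sets $\{j:d(i,j)\le s\}$ and $\{j:d(i',j)<\ell-s\}$ are disjoint, so (3) gives

$$\Pr(M_i>s)+\Pr(M_{i'}\ge\ell-s)\ge1.$$

Integrating over $s$ gives $\mathbb EM_i+\mathbb EM_{i'}\ge\ell$. Summing over the ties yields $L\le\Delta\cdot\mathrm{LP}$. □

**Example 1.** The initial three-index formulation of [1] uses (3) only when $|C|=2$ and one of the two sets is a pair. This does not suffice for Proposition 1. Place two tied clients at distance one, with $s\ge2$ free facilities at each position, so that $\mathrm{OPT}=1$. Let each client spread mass $1/(2s-2)$ uniformly over the pairs at the other position, and the remaining mass uniformly over the pairs at its own. This is feasible for that formulation and costs $2/(s-1)$.

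A *labelling* assigns a point of the space to each tie so that at most $k$ distinct labels appear at any client. Its cost is the sum, over the clients, of the distances to their distinct labels.

**Proposition 2.** *A labelling of cost $X$ can be converted in polynomial time into a solution of cost $O(U)+2X$.*

*Proof.* Ignoring the ties, the LP rounding of Swamy and Shmoys [6] opens a set $F$ and assigns each client to $k$ facilities at total cost $O(U)$. Their ratio is $2.076$. We may suppose that $i$ is assigned to the set $N_i$ of its $k$ nearest open facilities.

Replace each label $p$ by a nearest facility $\phi(p)\in F$. Then

$$d(i,\phi(p))\le 2d(i,p)+d(i,F).$$

If $i$ obtains $s$ distinct facilities this way, complete its assignment with $k-s$ unused members of $N_i$. The other $s$ members of $N_i$ pay for the terms $d(i,F)$. All ties are respected. □

When the ties are oriented we call them arcs, and we write $c(a)$ for the distance from the tail of $a$ to its label. A labelling then costs at most $\sum_a(2c(a)+\ell(a))$. The length $\ell(P)$ of a walk is the sum of the lengths of its arcs. Auxiliary tie graphs may have loops and parallel edges.

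**Lemma 1.** *Suppose that the ties are oriented and some arcs are labelled. Suppose that each client $i$ has a set $A_i$ of points that contains all labels at $i$ and satisfies*

$$|A_i|+\#\{\text{unlabelled arcs leaving }i\}\le k.\tag{4}$$

*Let $r(i)$ be the minimum of $\ell(P)+d(w,p)$ over directed paths $P$ of unlabelled arcs from $i$ to a client $w$, possibly empty, and points $p\in A_w$. If every $r(i)$ is finite, the labelling can be completed in polynomial time so that the label of each previously unlabelled arc $(i,i')$ is within distance $r(i')$ of $i'$.*

*Proof.* Take a shortest-path forest realizing the values $r(i)$. At each root choose the minimizing point, and let $p(i)$ be the point chosen at the root of the tree containing $i$. Give each unlabelled arc $(i,i')$ the label $p(i')$. This point belongs to $A_{i'}$ or labels a previously unlabelled arc leaving $i'$. By (4), at most $k$ labels appear at each client. □

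## 4. Rounding algorithms

By Propositions 1 and 2, Theorem 1(a) follows once we can find a labelling of cost $O(\rho(n)L)$ with constant probability.

### 4.1. The two outer regimes

**Proposition 3.** *If $\Delta\le2k-1$, a labelling of cost at most $kL$ can be found in polynomial time.*

*Proof.* Take a balanced orientation, so that all out-degrees are at most $k$. Put $A_i=\{i\}$ if $i$ has out-degree less than $k$, and $A_i=\emptyset$ otherwise.

Start a directed random walk on every arc, and stop it at the first client with $A_i\neq\emptyset$. A client with $A_i=\emptyset$ has $k$ outgoing and at most $k-1$ incoming arcs. After $s$ steps, the expected number of walks on any arc is therefore at most $(1-1/k)^s$. The expected total length of the walks is at most $kL$.

Lemma 1 now gives $\sum_ac(a)\le kL$. Each label at a client is its own position or the label of an outgoing arc, so the cost is at most this sum. □

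The main testbed of [1] has $k=2$ and $\Delta\le3$. On metric instances with these parameters we obtain $\mathrm{OPT}\le2.076\,U+4L\le 15\,\mathrm{LP}$. Thus the cuts separated in [1] reduce the worst-case gap from unbounded, by Example 1, to a constant.

**Proposition 4.** *For every $\Delta$, a labelling of expected cost $O(\Delta^2\log n)L$ can be found in randomized polynomial time.*

*Proof.* By Fakcharoenphol, Rao and Talwar [10], one can sample an ultrametric $\delta\ge d$ on the client positions with $\mathbb E\,\delta(i,i')=O(\log n)\,d(i,i')$. A component of $G_T$ whose ties all have length zero is labelled by its common position.

For the other components, put $\beta=2\Delta$. Define $h(e)=\lceil\log_\beta\delta(e)\rceil$ for each tie of positive length, and

$$h(i)=\max_e\,\{h(e)-\mathrm{hop}(i,e)\},$$

where $\mathrm{hop}(i,e)$ is the distance in $G_T$ from $i$ to the nearer end of $e$. For each integer $h$, the relation $\delta\le\beta^h$ is an equivalence. Fix a representative of each class. Client $i$ takes its representatives at levels $h(i)$ and $h(i)+1$.

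For a tie $ii'$ we have $|h(i)-h(i')|\le1$ and $\delta(i,i')\le\beta^{h(i)}$. The two clients therefore share their representative at level $\max\{h(i),h(i')\}$, and we use it as the label. The cost is at most

$$2\beta\sum_i\beta^{h(i)}\le2\beta\sum_e\sum_{s\ge0}2\Delta^s\beta^{h(e)-s}\le8\beta^2\sum_e\delta(e).\qquad\square$$

### 4.2. The critical regime

At degree $2k$, a client may have no spare assignment with which to start a new label. However, a directed walk that ends in a cycle can carry any single label, because each of its clients has an outgoing arc on it. Such a walk may need about $\log n$ arcs. We use few of them, place each label at the *start* of its walk, and let the other clients reach these starts in $O(\log\log n)$ steps. Treating short cycles separately and making sparse random choices elsewhere is reminiscent of algorithms for sinkless orientations [9].

**Theorem 2.** *If $\Delta\le2k$, a randomized polynomial-time algorithm finds, with constant probability, a labelling of cost $O(L\log\log n)$.*

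Assume that $n$ is large, since otherwise Proposition 4 suffices. Take two copies of $G_T$ at the same positions, and join each client to its twin by enough ties of length zero to obtain a $2k$-regular multigraph $G$. It has $2kn$ edges and total length $2L$, and it suffices to label it. Put

$$T=2\lceil\log_2(2kn)\rceil+4,\qquad t=2\lceil5\log_2T\rceil,\qquad\varepsilon=T^{-3}.$$

Repeatedly remove the edges of a cycle with at most $2t$ edges until no such cycle remains. Call the removed cycles *short*, and the remaining graph $G_1$. Continue with cycles of at most $2T$ edges to obtain $G_2$. Orient each removed cycle cyclically, and give $G_2$ an Eulerian orientation. In each of $G$, $G_1$ and $G_2$, every vertex now has equal in-degree and out-degree.

A *lasso* is a directed walk, possibly empty, followed by one full turn of a removed cycle. Two walks *meet* if they share an arc. A family of random walks is *$s$-bounded* if each has $O(s)$ arcs and the expected total number of traversals of each arc is $O(s)$. Such a family has expected total length $O(sL)$.

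**Lemma 2.** *Let $(H,s)$ be $(G_1,t)$ or $(G_2,T)$. There is an $s$-bounded family of random walks $Q(a)$, one starting with each arc $a$ of $H$, such that each $a$ has one of two types.*

* *Type A: $Q(a)$ is always a walk in $H$ followed by one turn of a cycle removed before $H$ was formed.*
* *Type B: $Q(a)$ is always a walk in $H$, and for every arc $b$ the probability $q(a,b)$ that it ends with $b$ is at most $2^{1-s/2}$.*

*Moreover, $\sum_{a\text{ of type B}}q(a,b)\le2$ for every $b$.*

*Proof.* Let $a_0=a,a_1,\dots,a_s$ be the walk that chooses each next arc uniformly among the outgoing arcs in $H$. Its transition matrix on arcs is doubly stochastic. Hence $\sum_a\Pr(a_r=e)=1$ for each $r$ and each arc $e$ of $H$.

Call a vertex *full* if its out-degree in $H$ is $k$. Any other vertex lies on a previously removed cycle, which has at most $2s$ arcs. Let $\mathcal B$ be the event that at least $s/2$ of the heads of $a_0,\dots,a_{s-1}$ are full.

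If $\Pr(\mathcal B)\ge1/2$, let $Q(a)$ be the walk conditioned on $\mathcal B$. Each outcome has conditional probability at most $2k^{-s/2}$. Distinct outcomes have distinct last arcs, because $H$ has girth greater than $2s$. Thus $a$ has type B, and double stochasticity gives the last assertion.

Otherwise choose $r\in\{0,\dots,s-1\}$ uniformly. With probability at least $1/4$, the head of $a_r$ is not full. Condition on this event, stop after $a_r$, and go round a previously removed cycle through its head. Then $a$ has type A.

Conditioning multiplies probabilities by at most four. In expectation, each arc of $H$ is therefore traversed at most $4(s+1)$ times, and is the stopping arc of at most four walks of type A. At most $2sk$ arcs have their head on a given previously removed cycle, so that cycle is traversed at most $8sk$ times in expectation. □

For $(G_2,T)$, type B is impossible because $2kn\cdot2^{1-T/2}<1$. Let each arc on a removed cycle simply go round that cycle. We obtain a $T$-bounded family of lassos $\Lambda(b)$, one starting with each arc $b$ of $G$. They can be drawn by rejection sampling.

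From now on, $Q(a)$ denotes the family for $(G_1,t)$. We extend it by letting each arc of a short cycle go round that cycle, and assign these arcs type A. The family remains $t$-bounded and is used only in the analysis.

> **Algorithm 1.** Labelling at degree $2k$
>
> **Input:** the oriented graph $G$ and its removed cycles.
>
> **Step 1.** Independently for each arc $b$, draw $\Lambda(b)$ and mark $b$ with probability $\varepsilon$.
>
> **Step 2.** Accept a maximal arc-disjoint subfamily of the lassos of marked arcs. Label every arc of an accepted $\Lambda(b)$ with the position of the tail of $b$.
>
> **Step 3.** Label each short cycle that meets no accepted lasso with the position of one of its vertices.
>
> **Step 4.** Let $A_i$ be the set of labels on arcs leaving $i$, and apply Lemma 1. Report failure if some $r(i)$ is infinite.

*Proof of Theorem 2.* After Step 3, the head of every labelled arc has an outgoing arc with the same label. So $A_i$ contains all labels at $i$, and (4) holds. Below, "labelled" means labelled in Step 2 or 3.

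Let $\xi_b$ indicate that $b$ is marked. For $a$ of type B, put $Z_a=\sum_bq(a,b)\xi_b$. This sum has mean $\varepsilon$ and independent terms of size at most $2T^{-5}$. Chernoff's bound gives

$$\Pr(Z_a<\varepsilon/2)\le e^{-T^2/16}.$$

Hence the event $\mathcal E$ that $Z_a\ge\varepsilon/2$ for all $a$ of type B has probability $1-o(1)$.

Draw $Q(a)$ independently of the algorithm. For type A, let $W(a)=Q(a)$. For type B, let $b$ be the last arc of $Q(a)$, and let $W(a)$ be $Q(a)$ continued along $\Lambda(b)$. The family $W(a)$ is $T$-bounded, since $\sum_aq(a,b)\le2$.

Call an outcome of $Q(a)$ *usable* if $a$ has type A or $\xi_b=1$. For a usable outcome, $W(a)$ contains a labelled arc. This follows from Step 3 for type A and from maximality in Step 2 for type B. On $\mathcal E$ every arc has a usable outcome, so Step 4 succeeds.

Define

$$Y(a)=\ell(Q(a))+\sum_{b'\ne b}\xi_{b'}\,\mathbf 1[\Lambda(b')\text{ meets }W(a)]\,\bigl(\ell(W(a))+\ell(\Lambda(b'))\bigr),$$

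where for type A the sum runs over all $b'$. We claim that, on $\mathcal E$, every usable outcome satisfies $c(a)\le Y(a)$.

Let $e$ be the first labelled arc of $W(a)$. By Lemma 1, $c(a)$ is at most $c(e)$ plus the length of the part of $W(a)$ before $e$. There are three cases.

1. The arc $e$ lies on an accepted $\Lambda(b')$ with $b'$ in the range of the sum. Then $c(a)\le\ell(W(a))+\ell(\Lambda(b'))$.
2. The arc $a$ has type B, and $e$ lies on the accepted lasso $\Lambda(b)$. Since $b$ is labelled, $e$ lies on $Q(a)$. Its label is the tail of $b$, so $c(a)\le\ell(Q(a))$.
3. The arc $e$ was labelled in Step 3. Then it is the first arc of the final cycle of $W(a)$, so $c(a)\le\ell(W(a))$. For type A this equals $\ell(Q(a))$. For type B, $\Lambda(b)$ was rejected and so meets the lasso of another marked arc, whose term in $Y(a)$ covers $\ell(W(a))$.

This proves the claim.

Given $Q(a)$, each pair $(\xi_{b'},\Lambda(b'))$ in the sum is independent of $W(a)$. A fixed walk with $O(T)$ arcs meets, in expectation, $O(T^2)$ members of a $T$-bounded family. Apply this once to each of the two lengths in the sum, replacing the lassos $\Lambda(b')$ by independent copies. We get

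$$\sum_a\mathbb EY(a)\le O(tL)+\varepsilon\cdot O(T^2)\cdot O(TL)=O(tL).$$

Write $\mathbb E_Q$ for the average over $Q(a)$ alone. On $\mathcal E$, the claim gives $c(a)\le\mathbb E_QY(a)$ for type A, and

$$c(a)\le\frac{\mathbb E_Q[\xi_bY(a)]}{Z_a}\le\frac2\varepsilon\,\mathbb E_Q[\xi_bY(a)]$$

for type B. Since $Y(a)$ does not involve $\xi_b$, the last expression has expectation $2\,\mathbb EY(a)$. Therefore $\mathbb E[\mathbf 1_{\mathcal E}\sum_ac(a)]=O(tL)$. As $t=O(\log\log n)$, Markov's inequality completes the proof. □

## 5. Hard instances

It suffices to treat $\Delta=2k+\theta$ with $\theta\in\{0,1\}$. We encode an independent set problem so that cycles of ties can be served by single nearby facilities essentially only when they correspond to independent vertices. A random lift [11] removes almost all other short cycles. Random graphs of large girth play a similar role in hardness proofs for routing [12].

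### 5.1. The underlying graphs

We use the following standard consequence of the PCP theorem [13, 14, 15]. The independence number is denoted by $\alpha$.

**Lemma 3.** *Given a formula of size $N$ and $\gamma\in[1/\log N,1/2]$, one can construct in polynomial time a graph $\Gamma$ of maximum degree $\gamma^{-O(1)}$ whose vertices are partitioned into $K\ge N$ cliques of size at least two, called clouds. If the formula is satisfiable, then $\alpha(\Gamma)=K$. Otherwise $\alpha(\Gamma)\le\gamma K$.*

*Proof.* By [13, 16], we may pass to a 3-CNF formula with boundedly many occurrences of each variable such that, in the unsatisfiable case, every assignment violates a constant fraction of the clauses. Put a constant-degree expander on the clauses, and consider all walks of length $\tau=O(\log(1/\gamma))$. In the unsatisfiable case, the expander walk bound (see [15]) shows that an assignment satisfies all clauses of at most a fraction $\gamma$ of the walks.

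The cloud of a walk consists of two copies of each assignment to its variables that satisfies its clauses. Join vertices that are in the same cloud or are inconsistent. The degrees are $2^{O(\tau)}$, and the assertions about $\alpha$ follow. Disjoint copies ensure $K\ge N$.

If some cloud is empty, the formula is unsatisfiable. In that case output instead a disjoint union $\Gamma_0$ of $N$ cliques, each made of $\lceil1/\gamma\rceil$ clouds of size two. □

Let $N$ be large, and choose the parameters as follows.

* If $\theta=1$, put $\gamma=1/(2\Delta+10)$.
* If $\theta=0$, put $\gamma=(\log N)^{-c}$ for a small constant $c>0$. Let $h$ be the largest integer such that $D=hk^{h-1}$ satisfies $(2k)^D\le1/\gamma$. Then $D=\Theta(\log\log N)$ and $h=\Theta(\log D)$. Taking disjoint copies of $\Gamma$, assume that $k^{h-1}$ divides $K$.

Call a quantity *moderate* if it is at most $\gamma^{-O(1)}$, with an exponent independent of $c$. Put $\eta=\gamma K/|V(\Gamma)|$. Replace each edge of $\Gamma$ by $\mu=\lceil2/\eta^2\rceil$ parallel copies, called *conflicts*. The number $\mu$ is moderate and at least eight.

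### 5.2. Construction

We first build a *template*. It consists of clients, directed ties and an undirected network. Each client sits at a node, and each tie has a *route*, which is a network walk between the nodes of its ends. Unless stated otherwise, every client has its own node. A *direct* tie is routed along a new network edge used by no other tie.

*Conflicts.* For each conflict $g$, create clients $u_g,v_g,w_g$, with $u_g$ and $v_g$ at the same node. Add the *shared* tie $u_g\to v_g$, whose route is empty, and direct ties $u_g\to w_g\to v_g$.

*Rings.* For each vertex $x$ of $\Gamma$, with conflicts $g_1,\dots,g_r$, create a client $p_x$ and the *ring* of ties

$$p_x\to u_{g_1},\quad v_{g_1}\to u_{g_2},\quad\dots,\quad v_{g_r}\to p_x.$$

Together with the shared ties, these form a directed cycle $C_x$. Create a *hub* node, joined by a new edge, called a *spoke*, to each of the $r+1$ nodes visited. Route each ring tie through the hub along its two spokes.

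*Buses.* For each cloud $\{x_1,\dots,x_q\}$, create clients $b_0,\dots,b_q$ and the *bus* of direct ties

$$b_0\to p_{x_1}\to b_1\to\cdots\to p_{x_q}\to b_q.$$

*Butterflies, only if $\theta=0$.* A butterfly has clients $(s,\omega)$ for $0\le s\le D$ and $\omega\in\{0,\dots,k-1\}^h$. For $1\le s\le D$, add a direct tie $(s-1,\omega)\to(s,\omega')$ whenever $\omega$ and $\omega'$ agree outside the coordinate congruent to $s$ modulo $h$. The ties with $\omega'=\omega$ form *line* $\omega$.

Give each line with $\omega_h=0$ a bus of its own, attached by direct ties $(D,\omega)\to b_0$ and $b_q\to(0,\omega)$. For every $\omega$, add paths of direct ties $(D,\omega)\to w\to(0,\omega)$, each through a new client $w$, until $(D,\omega)$ has out-degree $k$. Use $K/k^{h-1}$ butterflies, so that every bus is attached. Only the clients $(s,\omega)$ are called butterfly clients.

*Chains.* Call the ties created so far *core* ties. A client whose core in-degree and out-degree have minimum $r$ receives $k-r$ *visits*. Split the list of all visits into at most $\gamma K$ sequences of moderate length, called *chains*, and tie the clients of consecutive visits in each chain. Each chain has its own hub, with one spoke per visit, through which its ties are routed.

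All clients have equal core in-degree and out-degree, except the $2K$ bus ends when $\theta=1$. Thus the maximum number of ties at a client is at most $2k+\theta$. If the template has $n_0$ clients, then

$$\#\text{ties}=kn_0+\theta K-\#\text{chains}\ \ge\ kn_0+(\theta-\gamma)K.\tag{5}$$

Put $\lambda=\lceil n_0/K\rceil$. Network edges at butterfly clients have length $\lambda$, and all others have length one. Both $\lambda$ and the maximum network degree are moderate.

An *$M$-fold lift* replaces each node by $M$ copies and each network edge by a perfect matching between the copies of its ends. Clients are copied with their nodes, and ties are lifted along their routes. Each copy of a hub thus carries one copy of its ring or chain, and the cycles $C_x$ remain closed. We keep the same names for lifted objects. Let $\widetilde\Gamma$ be the multigraph whose vertices are the lifted rings and whose edges are the lifted conflicts.

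Take a $K$-fold lift with independent uniformly random matchings. Let $\bar d$ be its maximum network degree, and let $R$ be the largest integer with $\bar d^{\,2R+4}\le K^{1/4}$. Then

$$R=\Omega\bigl(\log K/\log(1/\gamma)\bigr).$$

A client is *regular* if the nodes within $2R+2$ edges of it induce a tree.

The final instance consists of the lifted clients and the ties between regular clients. There are $k$ facilities with zero opening cost at every node, so $U=0$. Distances are shortest-path distances, truncated at the total length of the network. We have $n=n_0K\le\lambda K^2$ and $\log n=\Theta(\log N)$.

**Lemma 4.** *With probability $1-o(1)$, at most $\gamma K^2$ clients are irregular and $\alpha(\widetilde\Gamma)\le\alpha(\Gamma)K+\gamma K^2$.*

*Proof.* Exploring the neighbourhood of a client reveals at most $K^{1/4}$ matching edges. Each leads to a node already seen with probability $O(K^{-3/4})$. The expected number of irregular clients is thus $O(\lambda K^{3/2})=o(\gamma K^2)$, and Markov's inequality gives the first assertion.

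Fix an edge $xy$ of $\Gamma$, a set of at least $\eta K$ copies of $x$, and a set of at least $\eta K$ copies of $y$. The $\mu$ conflicts give independent uniform matchings between the copies of $x$ and $y$. The probability that no conflict joins the two sets is at most $(1-\eta)^{\eta K\mu}\le e^{-2K}$. There are at most $4^K|E(\Gamma)|$ choices, so with high probability all such pairs are joined.

Then the vertices of $\Gamma$ with at least $\eta K$ copies in an independent set of $\widetilde\Gamma$ are independent. The other vertices contribute at most $\eta K|V(\Gamma)|=\gamma K^2$ copies. □

### 5.3. Cheap solutions

**Lemma 5.** *Consider any $M$-fold lift of the template. Suppose that one ring can be selected on every bus so that the selected rings are independent in $\widetilde\Gamma$. Then there is a labelling by nodes of cost $O(KM)$ if $\theta=1$, and of cost $O(h\lambda DKM)$ if $\theta=0$.*

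*Proof.* On each bus, reverse the ties from $b_0$ to the selected client $p_x$. If $\theta=0$, enumerate the lines with last coordinate zero as $\omega^1,\omega^2,\dots$, and call $(rh,\omega^r)$ a *root*. Extend the reversed path backwards along its attached line as far as the root.

Label each chain by its hub. Let $b$ be the client following a selected $p_x$ in the original direction of the bus. Some chain visits $b$. Use its hub to label $C_x$ and the tie $p_x\to b$. The selected cycles are disjoint, so this is consistent.

Let $A_i$ consist of the labels at $i$, the hubs of the chains visiting $i$, and the position of $i$ if it is a root. We check (4). Before the reversals, visits plus core out-degree equal $k$ at every client, except that the sum is $k+1$ at $b_0$ when $\theta=1$. A reversal lowers this sum by one at $b_0$ if $\theta=1$, and at the root if $\theta=0$. It raises the sum by one at $p_x$, where two outgoing arcs have the same label. Every client on $C_x$ has an outgoing arc with the label of $C_x$, and $b$ holds that label through a visit. Hence (4) holds.

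All labels placed so far are within constant distance of their clients. Clients of the forms $b$ and $w$ are visited by chains. A client $u_g$, $v_g$ or $p_x$ outside the selected cycles reaches a client with $A_i\ne\emptyset$ along at most two unlabelled arcs. Thus $r(i)=O(1)$ outside the butterflies.

Inside a butterfly, only ties on lines with last coordinate zero were reversed. A client in layer $D$ has an unreversed tie to a client $w$. From an earlier layer, move to the next layer of the form $rh$, changing line at each step before the last, and setting coordinate $h$ to one at the last. If $rh<D$, use the next $h$ steps to set the coordinates to those of $\omega^{r+1}$. This reaches a root. None of the ties used was reversed, so $r(i)=O(h\lambda)$ for every butterfly client.

Apply Lemma 1. The $O(DKM)$ ties at butterfly clients contribute $O(h\lambda)$ each. The other $O(\lambda KM)$ ties contribute $O(1)$ each. When $\theta=1$, there are no butterflies and $\lambda$ is constant. □

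### 5.4. Counting clusters

An *even* subgraph is one in which all degrees are even.

**Lemma 6.** *Let $Z$ be a nonempty even subgraph of ties whose routes lie in a subtree of the network. Then $Z$ consists of a nonempty set of entire rings together with shared ties, and it is determined by that set of rings.*

*Proof.* The sum of the routes modulo two is an even subgraph of a tree. So each network edge is used an even number of times, which excludes direct ties.

A spoke is used by at most two ties, and these are consecutive in their ring or chain. Hence $Z$ contains all or none of each ring or chain. It contains no chain, since the first spoke of a chain is used only once.

Finally, shared ties form a matching, so they contain no nonempty even subgraph. Thus $Z$ contains a ring. Applying the same observation to a symmetric difference shows that the rings determine $Z$. □

Every ring has more than three ties. By Lemma 6, the final tie graph is therefore simple and has no triangles.

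**Lemma 7.** *Suppose that $\alpha(\Gamma)\le\gamma K$ and that the conclusions of Lemma 4 hold. Then $\mathrm{OPT}=\Omega(K^2\log K)$ if $\theta=1$. If $\theta=0$ and $c$ is small enough, then $\mathrm{OPT}=\Omega(\lambda D^2K^2)$.*

*Proof.* Fix a solution. Call a client *far* if one of its facilities is at distance greater than $R$, and let $n_{\rm far}$ be the number of far clients. Discard their ties. Colour every remaining tie by a facility common to its ends. A *cluster* is a connected component of the graph formed by the ties of one colour. Let $\chi$ be the number of clusters.

The clients of a cluster are regular and lie within $2R$ network edges of one another. Their routes thus lie in a tree, and Lemma 6 applies. Call a ring *active* if it belongs to an even subgraph of some cluster. The cycle space of a cluster $X$ has dimension $|E(X)|-|V(X)|+1$. By Lemma 6, this is at most the number of active rings in $X$.

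Two active rings with a common conflict $g$ lie in the same cluster. Otherwise, an even subgraph witnessing that the first is active would contain exactly one ring tie at $u_g$, and so would contain the shared tie of $g$. The same would hold for the second ring, but the shared tie belongs to only one cluster.

A cycle of $\widetilde\Gamma$ on active rings would therefore lie in one cluster. Its hubs and spokes would form a cycle in a tree, which is impossible. So the active rings induce a forest, and there are at most $2\alpha(\widetilde\Gamma)\le4\gamma K^2$ of them.

Each client lies in at most $k$ clusters. By (5), the clusters contain at least

$$kn+(\theta-\gamma)K^2-\Delta(\gamma K^2+n_{\rm far})$$

ties. Summing the dimensions of their cycle spaces gives

$$\chi+\theta K^2\le(\Delta+5)\gamma K^2+\Delta\,n_{\rm far}.\tag{6}$$

If $\theta=1$, then (6) and the choice of $\gamma$ give $n_{\rm far}\ge K^2/(2\Delta)$. Each far client pays more than $R=\Omega(\log K)$, as required.

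Let $\theta=0$. The quantity $\lambda D^2/\gamma$ is moderate, so it is at most $R$ when $c$ is small enough. If $n_{\rm far}\ge\gamma K^2$, the cost is therefore at least $\lambda D^2K^2$.

Otherwise (6) gives $\chi=O(\gamma K^2)$. Consider the $\Omega(DK^2)$ butterfly clients in layers between $D/3$ and $2D/3$. Only $O(\gamma K^2)$ ties were deleted or discarded, so all but $O(\gamma K^2)$ of these clients lie in a cluster.

A network path of length at most $\lambda D/4$ from such a client uses only butterfly nodes. These nodes have degree $2k$ and hold one client each. Hence any one facility is within distance $\lambda D/4$ of at most

$$(2k)^{D/4+1}\le2k\gamma^{-1/4}$$

of these clients. The colours of all clusters together account for only $O(\gamma^{3/4}K^2)$ of them. Thus $\Omega(DK^2)$ clients each pay more than $\lambda D/4$. □

### 5.5. Proof of the lower bounds

*Proof of Theorem 1(c).* If the formula is satisfiable, $\Gamma$ has an independent set meeting every cloud. Select all copies of its vertices, and apply Lemma 5 with $M=K$, followed by Proposition 2. If the formula is unsatisfiable, Lemmas 4 and 7 apply with probability $1-o(1)$. The resulting bounds on $\mathrm{OPT}$ are as follows.

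| | satisfiable | unsatisfiable |
|---|---|---|
| $\theta=1$ | $O(K^2)$ | $\Omega(K^2\log K)$ |
| $\theta=0$ | $O(h\lambda DK^2)$ | $\Omega(\lambda D^2K^2)$ |

In both rows the ratio is $\Omega(\sigma(n))$. The construction takes randomized polynomial time. An algorithm with ratio $c_0\sigma(n)$, for small $c_0$, would thus decide satisfiability with bounded error. □

*Proof of Theorem 1(b).* Use the explicit graph $\Gamma_0$ from the proof of Lemma 3, and a lift satisfying Lemma 4. We have $L=O(K^2)$ if $\theta=1$, and $L=O(\lambda DK^2)$ if $\theta=0$. Lemma 7 gives $\mathrm{OPT}=\Omega(\rho(n))L$.

It remains to exhibit a cheap fractional solution. Give the two vertices of each cloud parities zero and one. Form a two-sheeted cover of the lifted network as follows. At each conflict between rings of equal parity, let one of the two ring spokes switch sheets. All other edges stay in their sheet. The result is a $2K$-fold lift of the template in which every bus lies in one sheet, together with the hubs of its rings.

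In sheet $s\in\{0,1\}$, select the rings of parity $s$. Conflicting rings of equal parity have hubs in different sheets, and conflicting rings of different parity have hubs in the same sheet. The selection is therefore independent, and Lemma 5 gives a labelling of the cover.

Project its labels to the original network, which does not increase distances. Each client obtains two label sets, one from each of its copies. Convert each into a $k$-set by taking the first facility at every label and completing with facilities at the client's own node. Let $z_i$ give weight $1/2$ to each of these two sets, and put $y=1$.

Constraints (1) and (2) hold. Every tie $ii'$ matches the two sets of $i$ with the two sets of $i'$ so that matched sets intersect. Two intersecting sets cannot lie in disjoint sets $J_i$ and $J_{i'}$, so (3) holds for $|C|=2$. There are no triangles, so all of (3) holds.

Hence $\mathrm{LP}$ satisfies the bounds in the first column of the table, while $\mathrm{OPT}$ satisfies those in the second. □

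## 6. Conclusions

For metric costs, unit demands and a fixed number of ties per client, the worst-case quality of the clique relaxation changes at $2k$ ties. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, so does the best possible approximation ratio. For double assignment, both are constant with three ties, $(\log\log n)^{1-o(1)}$ with four, and of order $\log n$ with five.

These guarantees do not require the $\binom mk$ allocation variables per client. They already hold against $\max\{U,L/\Delta\}$, which is computed with $O(nm)$ variables.

At $\Delta=2k$, the coefficient $\log\log n$ in the cost bound $O(U+L\log\log n)$ is optimal. For the integrality gap and the approximation ratio, a factor $\log\log\log n$ remains between our bounds. The results concern worst cases, and do not show that the gap must be as close to zero as in the experiments of [1].

## References

[1] A. Marín, M. Pelegrín, The double-assignment plant location problem with co-location, *Computers and Operations Research* 126 (2021) 105059.

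[2] A. Marín, M. Pelegrín, Adding incompatibilities to the simple plant location problem: Formulation, facets and computational experience, *Computers and Operations Research* 104 (2019) 174–190.

[3] M. Pelegrín, New variants of the simple plant location problem and applications, *European Journal of Operational Research* 306 (2023).

[4] Z. Friggstad, P. Wu, Facility location with customer incompatibilities, arXiv:2611.00604 (2026).

[5] F. Abbasi, M. Böhm, J. Byrka, M. Mohammadi, Y. Shin, Servicing matched client pairs with facilities, arXiv:2602.19680 (2026).

[6] C. Swamy, D. B. Shmoys, Fault-tolerant facility location, *ACM Transactions on Algorithms* 4 (4) (2008) 51.

[7] N. Alon, G. Ding, B. Oporowski, D. Vertigan, Partitioning into graphs with only small components, *Journal of Combinatorial Theory, Series B* 87 (2003) 231–243.

[8] D. G. Harris, H.-H. Su, H. T. Vu, On the locality of Nash-Williams forest decomposition and star-forest decomposition, *PODC* (2021), arXiv:2009.10761.

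[9] M. Ghaffari, H.-H. Su, Distributed degree splitting, edge coloring, and orientations, *SODA* (2017).

[10] J. Fakcharoenphol, S. Rao, K. Talwar, A tight bound on approximating arbitrary metrics by tree metrics, *Journal of Computer and System Sciences* 69 (2004) 485–497.

[11] A. Amit, N. Linial, Random graph coverings I: General theory and graph connectivity, *Combinatorica* 22 (2002) 1–18.

[12] M. Andrews, L. Zhang, Logarithmic hardness of the undirected edge-disjoint paths problem, *Journal of the ACM* 53 (2006) 745–761.

[13] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, Proof verification and the hardness of approximation problems, *Journal of the ACM* 45 (1998) 501–555.

[14] U. Feige, S. Goldwasser, L. Lovász, S. Safra, M. Szegedy, Interactive proofs and the hardness of approximating cliques, *Journal of the ACM* 43 (1996) 268–292.

[15] N. Alon, U. Feige, A. Wigderson, D. Zuckerman, Derandomized graph products, *Computational Complexity* 5 (1995) 60–75.

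[16] C. H. Papadimitriou, M. Yannakakis, Optimization, approximation, and complexity classes, *Journal of Computer and System Sciences* 43 (1991) 425–440.
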